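# The Exact Learning Curve of Large-Margin Learning on Light-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the test error of the support vector machine on a specific distribution, with no model for the features or for the labels. We introduce the *influence program*, a deterministic convex problem defined by the distribution and the sample size $m$. Its solution gives the distribution of the test margins, up to an error that decays polynomially in $m$. The error bound is dimension-free, and it depends on the distribution only through fourth moments measured at the scale of the margin. In particular, it applies to sub-Gaussian distributions without any independence assumption. Under further conditions we extend the result to hard margins and to arbitrarily large covariance eigenvalues.

## 1 Introduction

This paper asks what error a given learning rule attains on a given distribution, from a sample of a given size. The rule is large-margin classification with $L_2$ regularization. The distribution is a distribution $D$ over $\mathbb R^d\times\{\pm1\}$ with light-tailed features and arbitrary labels.

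Sabato, Srebro and Tishby [1] answered a version of this question up to logarithmic factors. They showed that the worst margin-error minimizer needs $\tilde\Theta(k_\gamma)$ examples, where the adapted dimension $k_\gamma$ is a function of the covariance spectrum. Their lower bound requires independent sub-Gaussian coordinates. They later showed that without independence the covariance does not determine the sample complexity [2], and they left open what does.

A characterization up to constant factors also cannot tell us the error when $m$ is comparable to $k_\gamma$. In this range the error depends on the labels and on which large-margin separator is chosen. It has been computed for Gaussian features and for several other structured models.

Our aim is one formula that needs no such model. We define the influence program, whose variables are a vector $u$ and a function $h$. The vector represents the mean of the learned separator, and the function represents the effect of one training example on it. The solution defines a real random variable $S_*$, the *predicted score*. We prove that with probability at least $1-\eta$, the soft-margin support vector machine (SVM) $\hat w$ satisfies

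$$
\mathbb P[S_*\le-\eta]-\eta\;\le\;\mathbb P_{(X,Y)\sim D}[Y\langle\hat w,X\rangle\le0]\;\le\;\mathbb P[S_*\le\eta]+\eta,\qquad \eta=CB^Cm^{-c}. \tag{1}
$$

Here $c,C>0$ are universal constants, and $B$ is a fourth-moment parameter. For sub-Gaussian data, $B$ is bounded whenever the directional variances are $O(\gamma^2)$ and $k_\gamma=O(m)$. The bound remains informative when these ratios grow like a small power of $m$.

The approximation in (1) is additive, and we do not optimize its exponents. It is therefore not meant for very small error levels. It concerns the SVM and other convex rules, and not the worst margin-error minimizer.

### Related work

Exact learning curves for large-margin classifiers were first obtained by the replica method [3, 4]. For Gaussian features they can be proved with the convex Gaussian min-max theorem [5, 6], which also gives dimension-free generalization bounds [7]. Exact results are known for elliptical designs in robust regression [8], and for mixtures of a fixed number of Gaussians [9].

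Universality theorems transfer the Gaussian formulas to other features [10, 11, 12, 13]. They assume, or prove for a particular model, that the relevant one-dimensional projections are asymptotically Gaussian, possibly within each mixture component. This can fail. Corrected formulas have been derived for linear factor mixtures [14] and for random features with quadratic scaling [15].

Closest to our aim is the work of Yaakoubi, Louart, Tiomoko and Liao [16]. They consider smooth losses and data that satisfy Lipschitz concentration. By a heuristic extension of the min-max theorem, they predict that the test score is a fixed linear function plus Gaussian noise of constant variance. We assume no concentration, not even of $\|X\|$. The variance then depends on the test point, and the scalar parameters of these theories become functions on the data space.

Several of our tools come from this literature. The leave-one-out expansion that produces a Moreau envelope is due to El Karoui et al. [17, 8]. Replacing examples one at a time is Lindeberg's method, as used in [10]. Our lower bound follows the pattern of Guerra's interpolation [18], and our upper bound chooses its path adaptively, as do Barbier and Macris [19]. For Gaussian designs, convex problems with a budget on the displacement of the scores appear in [20]. The new parts are the influence program, the pointwise concentration in Lemma 4.3, and an interpolation that works with function-valued parameters.

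## 2 Problem setting and definitions

For $(X,Y)\sim D$ write $Z=YX$, and call $\langle w,Z\rangle$ the *score* of $w$. Let $\Sigma=\mathbb E[XX^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\|w\|_\Sigma^2=w^\top\Sigma w$. The adapted dimension of [1] is
$$k_\gamma=\min\Big\{k\ge1:\sum_{j>k}\lambda_j\le\gamma^2k\Big\}.$$
The training sample is $Z_1,\dots,Z_m$. Throughout, $Z$ and $Z'$ are fresh independent examples, and $\xi$ is an independent standard normal variable. The letters $c,C$ denote positive universal constants whose values may change.

**Definition 2.1.** A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex and 1-Lipschitz, $\ell(0)\le1$, and $\ell(a)\le1/a$ for $a>0$. For $\gamma>0$, the *large-margin rule* outputs the minimizer $\hat w$ of
$$
\hat F(w)=\frac1m\sum_{i=1}^m\ell(\langle w,Z_i\rangle)+\frac{\gamma^2}2\|w\|^2. \tag{2}
$$

The hinge loss $(1-a)_+$ gives the SVM, and $\ln(1+e^{-a})$ gives logistic regression. We always have $\|\hat w\|\le\sqrt2/\gamma$, so $\gamma$ is the scale of the margin.

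A *test function* is a measurable $\psi(a,z)$ that is $C^3$ in $a$, with $|\partial_a^j\psi|\le1$ for $0\le j\le3$. We write $\Psi(w)=\mathbb E_Z\psi(\langle w,Z\rangle,Z)$.

The Moreau envelope of $\ell$ is $e_\tau(a)=\min_v\{\ell(a+v)+v^2/(2\tau)\}$, with $e_0=\ell$. It is jointly convex in $(a,\tau)$, and $0\le e_\tau\le\ell$. For differentiable $\ell$, the derivative $b=e_\tau'(a)$ satisfies
$$
b=\ell'(a-\tau b)\in[-1,1],\qquad e_\tau(a)=\ell(a-\tau b)+\tfrac12\tau b^2,\qquad \partial_\tau e_\tau(a)=-\tfrac12b^2. \tag{3}
$$
We use the Efron–Stein, Gaussian Poincaré, symmetrization and contraction inequalities in their standard forms [21].

### Light-tailed distributions

**Definition 2.2.** The *moment parameter* $B=B(D,\gamma,m)$ is the least $B\ge1$ such that
$$
\mathbb E\langle w,X\rangle^4\le B^2\gamma^4\|w\|^4\ \text{ for all }w,\qquad \mathbb E\|X\|^4\le B^2\gamma^4m^2 .
$$
We call $X$ *$\rho$-regular*, for $\rho\geq 1$, if $\mathbb E\langle w,X\rangle^4\le\rho^4\|w\|_\Sigma^4$ for all $w$. We call it *$\rho$-sub-Gaussian* if $\mathbb Ee^{\langle w,X\rangle}\le e^{\rho^2\|w\|_\Sigma^2/2}$ for all $w$.

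Every $\rho$-sub-Gaussian vector is $2\rho$-regular. Log-concave vectors are regular, and so are fixed-degree polynomial features of a Gaussian vector. If $X$ is $\rho$-regular, then $\mathbb E\|X\|^4\le\rho^4(\operatorname{tr}\Sigma)^2$. Since $\operatorname{tr}\Sigma\le(\lambda_1+\gamma^2)k_\gamma$, this gives
$$
B\le\rho^2(1+\lambda_1/\gamma^2)(1+k_\gamma/m). \tag{4}
$$
The labels do not affect $B$. A bound on $B$ is also preserved under mixtures, with any number of components.

## 3 The influence program

To motivate the definition, imagine a separator of the form $u+m^{-1/2}\sum_i\pm h(Z_i)$ with random signs. At a test point $z$, its score is roughly Gaussian with mean $\langle u,z\rangle$ and variance $\mathbb E\langle h(Z'),z\rangle^2$. A training point $z$ can also move its own score, by about $\langle h(z),z\rangle/\sqrt m$. A large $h$ thus helps to fit the sample, but it costs norm and adds noise to all other scores. The program makes the best trade between these effects.

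**Definition 3.1.** For $r\ge0$ let
$$\Lambda(a,s,r)=\inf\{\mathbb E\,\ell(a+s\xi+U):\mathbb EU^2\le r^2\},$$
where $U$ ranges over functions of $\xi$. For $r<0$ let $\Lambda(a,s,r)=\Lambda(a,s,0)+|r|$. For $u\in\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\|h(Z)\|^2<\infty$, set
$$
s_h(z)=\big(\mathbb E\langle h(Z'),z\rangle^2\big)^{1/2},\qquad r_h(z)=\frac{\langle h(z),z\rangle}{\sqrt m},\qquad S_{u,h}=\langle u,Z\rangle+s_h(Z)\,\xi .
$$
The **influence program** is to minimize
$$
\mathcal P(u,h)=\frac{\gamma^2}2\big(\|u\|^2+\mathbb E\|h(Z)\|^2\big)+\mathbb E\,\Lambda\big(\langle u,Z\rangle,s_h(Z),r_h(Z)\big).
$$
The **predicted score** is $S_*=S_{u_*,h_*}$, where $(u_*,h_*)$ is the minimizer.

For example, let $Z$ be uniform on the sphere of radius $\sqrt d$. Take $u=0$ and $h(z)=sz/\sqrt d$, so that $s_h=s$ and $r_h=s\sqrt{d/m}$. For the hinge loss, the term $\Lambda$ vanishes exactly when $d/m\ge\mathbb E(1/s-\xi)_+^2$. This is Gardner's capacity formula [3] for margin $1/s$.

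The next two lemmas are proved in the appendix.

**Lemma 3.2.** *Let $\Lambda^\circ(a,s,q)=\inf_{\tau\ge0}\{\mathbb Ee_\tau(a+s\xi)+q^2\tau/2\}$. This function is convex in $(a,s)$ and nondecreasing in $s\ge0$. It is concave and upper semicontinuous in $q\in[0,1]$, and*
$$
\Lambda(a,s,r)=\max_{0\le q\le1}\{\Lambda^\circ(a,s,q)-qr\}. \tag{5}
$$
*The functional $\mathcal P$ is continuous and $\gamma^2$-strongly convex, so it has a unique minimizer.*

**Lemma 3.3.** *Suppose that $\ell$ is $C^2$ and $\ell''$ is bounded. Then there are a vector $u$ and matrices $A,\Omega$ such that*
$$
\gamma^2u=-\mathbb E[e'_{\tau(Z)}(S)Z],\qquad A=\gamma^2I+\mathbb E[e''_{\tau(Z)}(S)ZZ^\top],\qquad \Omega=\mathbb E[e'_{\tau(Z)}(S)^2ZZ^\top], \tag{6}
$$
*where $\tau(z)=z^\top A^{-1}z/m$ and $S=\langle u,Z\rangle+\xi\,(Z^\top A^{-1}\Omega A^{-1}Z/m)^{1/2}$. Every such solution has $S=S_*$.*

The matrix $A^{-1}\Omega A^{-1}/m$ is the classical sandwich covariance of an M-estimator, with two corrections. The loss at $z$ is replaced by its envelope at the leverage $\tau(z)$, and its derivatives are evaluated at the noisy score.

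We can now state the main result.

**Theorem 3.4 (Exact learning curve).** *There are universal $c,C>0$ such that the following holds for every $d,m,\gamma$, every admissible loss, and every $D$ with $\mathbb E\|X\|^4<\infty$. Let $\eta=CB^Cm^{-c}$.*

*(a) $\mathbb E\,|\hat F(\hat w)-\min\mathcal P|\le\eta$.*

*(b) For every test function, $\mathbb E\,|\Psi(\hat w)-\mathbb E\psi(S_*,Z)|\le\eta$.*

*(c) For every $t\in\mathbb R$, with probability at least $1-\eta$ over the sample,*
$$\mathbb P[S_*\le t-\eta]-\eta\;\le\;\mathbb P_Z[\langle\hat w,Z\rangle\le t]\;\le\;\mathbb P[S_*\le t+\eta]+\eta .$$

The proof occupies the next three sections.

## 4 The effect of a single example

We will replace the training examples, one at a time, by a population term and a Gaussian linear term. This section computes the effect of one term of each kind on the optimal value.

Divide $X$ by $\gamma\sqrt m$, and multiply $w,u,h$ by the same number. This reduces the problem to $\gamma^2=1/m$ without changing the objectives, the scores or $B$. We use this scaling in Sections 4 and 5. It gives
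$$
\mathbb E\langle w,Z\rangle^4\le\frac{B^2\|w\|^4}{m^2},\qquad \Sigma\preceq\frac BmI,\qquad \mathbb E\|Z\|^4\le B^2,\qquad \mathbb E\langle Z,Z'\rangle^4\le\frac{B^4}{m^2}. \tag{7}
$$

Fix $\varepsilon\in(0,1]$ and a test function $\psi$ with $|\partial_a^2\psi|\le1/(2B)$. We write $O^*(x)$ for a quantity of absolute value at most $C(B/\varepsilon)^Cx$.

Until the proof of Theorem 5.3, replace $\ell$ by $a\mapsto\mathbb E\ell(a+\varepsilon\xi)$. This changes the loss by at most $\varepsilon$. The new loss is smooth, convex and 1-Lipschitz, and its second and third derivatives are $O^*(1)$. The same derivative bounds hold for every envelope, since (3) gives $e_\tau''=\ell''/(1+\tau\ell'')$ and $e_\tau'''=\ell'''/(1+\tau\ell'')^3$, with the right sides evaluated at $a-\tau b$.

Let $\mathcal T$ be the convex set of measurable functions with $0\le\tau(z)\le2\|z\|^2+\varepsilon^{-3}$. For $\tau\in\mathcal T$, let $M_\tau(w)=\mathbb E_Ze_{\tau(Z)}(\langle w,Z\rangle)$. For a bounded function $Q\ge0$, let $G_Q\sim N(0,\mathbb E[Q(Z)ZZ^\top])$. From now on $q$ denotes a measurable function from $\mathbb R^d$ to $[0,1]$. Inside expectations we often omit the argument $Z$.

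**Definition 4.1.** A *hybrid objective* is a random function
$$
H(w)=\tfrac12\|w-\varepsilon g\|^2+L(w)-\langle G_Q,w\rangle,\qquad L(w)=\sum_{i=1}^j\ell(\langle w,Z_i\rangle)+nM_\tau(w)+m\Psi(w).
$$
Here $j+n\le m$, $\tau\in\mathcal T$ and $0\le Q\le m$. The examples, $G_Q$ and $g\sim N(0,I_d)$ are independent. Let $w$ be the minimizer and let $J=(\nabla^2H(w))^{-1}$. The *response* of $H$ is the function $\sigma(z)=z^\top\mathbb E[J]\,z$.

Our condition on $\psi$ gives $\nabla^2H\succeq I/2$. Hence $0\prec J\preceq2I$, and $\sigma\in\mathcal T$. Also $\partial w/\partial g=\varepsilon J$, so Gaussian integration by parts gives
$$\sigma(z)=\mathbb E[\langle g,z\rangle\langle w,z\rangle]/\varepsilon .$$
This formula remains true when further smooth convex terms, independent of $g$, are added to $H$. For two such objectives that share the same $g$, Cauchy–Schwarz and (7) now give
$$
\mathbb E\|w-w'\|^2=O^*(1)\quad\Longrightarrow\quad \mathbb E|\langle w-w',Z\rangle|+\mathbb E|\sigma(Z)-\sigma'(Z)|=O^*(m^{-1/2}). \tag{8}
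$$

The following two lemmas are proved in the appendix.

**Lemma 4.2.** *Let $\phi(x)$ and $w(x)$ be the minimum and the minimizer of a hybrid objective in which $\varepsilon g$ is replaced by $x$. Suppose that $x$ is independent of the examples and of $G_Q$, and that $\mathbb E\langle x,Z\rangle^2\le4B$. Then*
$$\mathbb E\langle w(x),Z\rangle^2=O^*(1),\qquad \mathbb E\operatorname{Var}(\phi(x)\mid x)=O^*(m).$$
*In addition, $|\mathbb E\phi(\varepsilon g)-\mathbb E\phi(0)|\le2m\varepsilon\sqrt B$.*

**Lemma 4.3.** *Every hybrid objective satisfies $\mathbb E\,|Z^\top JZ-\sigma(Z)|=O^*(m^{-1/8})$.*

Lemma 4.3 is what replaces a model for the features. The quadratic form $z^\top Jz$ may vary greatly with $z$. For a typical fixed $z$, however, it hardly depends on the sample.

**Lemma 4.4.** *Let $H$ be a hybrid objective with minimizer $w$ and response $\sigma$, and let $a=\langle w,Z\rangle$.*

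*(a) $\mathbb E\min\big(H+\ell(\langle\cdot,Z\rangle)\big)-\mathbb E\min H=\mathbb Ee_\sigma(a)+O^*(m^{-1/8})$.*

*(b) For $\tau'\in\mathcal T$ and an independent vector $G'$ distributed as $G_{q^2}$,*
$$\mathbb E\min\big(H+M_{\tau'}-\langle G',\cdot\rangle\big)-\mathbb E\min H=\mathbb E\big[e_{\tau'}(a)-\tfrac12q^2\sigma\big]+O^*(m^{-1/2}).$$

*Proof.* (a) Let $H^+=H+\ell(\langle\cdot,Z\rangle)$. Put $\tilde\sigma=Z^\top JZ$, $b=e'_{\tilde\sigma}(a)$ and $v=-bJZ$. Since $\nabla H(w)=0$, for $t\in[0,1]$ we can write
$$\nabla H(w+tv)=-tbZ+R_t,\qquad R_t=\sum_ic_iZ_i+m\,\mathbb E_{Z'}[c(Z')Z'].$$
By Taylor's theorem, $c_i=O^*(\langle JZ_i,Z\rangle^2)$ and $c(Z')=O^*(\langle JZ',Z\rangle^2)$.

Let $\zeta=\sup_t\|R_t\|$ and $T=\sum_iZ_iZ_i^\top$. We have $\|\sum c_iZ_i\|^2\le\|T\|\sum c_i^2$ and $\|\mathbb E_{Z'}[c\,Z']\|^2\le\|\Sigma\|\,\mathbb E_{Z'}c^2$. Averaging over $Z$ with (7) gives
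$$\mathbb E_Z\zeta^2\le O^*(m^{-2})\Big(\|T\|\sum_i\|Z_i\|^4+m\Big).$$
By (7), $\mathbb E\|T\|_F^2\le2B^2m$. Two applications of Cauchy–Schwarz therefore give $\mathbb E[\zeta\|Z\|]=O^*(m^{-1/4})$.

Integrate the gradient along the segment from $w$ to $w+v$, and use (3) and $\|v\|\le2\|Z\|$. We obtain
$$|H^+(w+v)-H(w)-e_{\tilde\sigma}(a)|\le2\zeta\|Z\|.$$
By (3) we also have $\nabla H^+(w+v)=R_1$. Strong convexity places the minimizer of $H^+$ within $2\|Z\|$ of $w$, and hence within $4\|Z\|$ of $w+v$. By convexity, $H^+(w+v)-\min H^+\le4\zeta\|Z\|$. Finally $|e_{\tilde\sigma}(a)-e_\sigma(a)|\le|\tilde\sigma-\sigma(Z)|/2$, and Lemma 4.3 completes the proof.

(b) Let $H_t=H+tM_{\tau'}-\sqrt t\langle G',\cdot\rangle$, with minimizer $w_t$ and response $\sigma_t$. The envelope theorem and integration by parts in $G'$ give, for $0<t<1$,
$$\frac d{dt}\mathbb E\min H_t=\mathbb EM_{\tau'}(w_t)-\tfrac12\mathbb E[q^2\sigma_t].$$
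Since $\|\nabla M_{\tau'}\|\le\sqrt B$, we have $\|w_t-w\|\le2(\sqrt B+\|G'\|)$. Also $\mathbb E\|G'\|^2\le B$. By (8), replacing $(w_t,\sigma_t)$ with $(w,\sigma)$ changes the derivative by $O^*(m^{-1/2})$. Integrate over $t$. ∎

## 5 Upper and lower bounds on the training objective

Let $H_{n,Q,\tau}$ be the hybrid objective with $j=m-n$ examples. Define
$$\Phi_n(Q,\tau)=\mathbb E\min H_{n,Q,\tau}+\tfrac12\mathbb E[Q\tau],\qquad V_n(Q)=\inf_{\tau\in\mathcal T}\Phi_n(Q,\tau).$$
The value $V_0(0)$ describes the learning problem, while $V_m$ involves no sample.

**Theorem 5.1.** $V_0(0)=\sup_qV_m(mq^2)+O^*(m^{7/8})$.

*Proof.* Fix $0\le n<m$ and $0\le Q\le n$. Remove one example from $H_{n,Q,\tau}$. Let $w_\tau$ and $\sigma_\tau$ be the minimizer and the response of the resulting objective, using the same randomness for all $\tau$. Let $\Phi^-(\tau)$ be its expected minimum plus $\frac12\mathbb E[Q\tau]$, and put $a_\tau=\langle w_\tau,Z\rangle$. By Lemma 4.4, uniformly in $\tau$ and $q$,
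$$
\Phi_n(Q,\tau)=\Phi^-(\tau)+\mathbb Ee_{\sigma_\tau}(a_\tau)+O^*(m^{-1/8}), \tag{9}
$$
$$
\Phi_{n+1}(Q+q^2,\tau)=\Phi^-(\tau)+\mathbb E\big[e_\tau(a_\tau)+\tfrac12q^2(\tau-\sigma_\tau)\big]+O^*(m^{-1/2}). \tag{10}
$$

**Lower bound.** Fix $q$ and take $Q=nq^2$. Given $\tau\in\mathcal T$, let $\bar\tau=(n\tau+\sigma_\tau)/(n+1)\in\mathcal T$. Convexity gives $(n+1)M_{\bar\tau}\le nM_\tau+M_{\sigma_\tau}$, and we have $(n+1)q^2\bar\tau=Q\tau+q^2\sigma_\tau$. Lemma 4.4(b) with $\tau'=\sigma_\tau$ therefore gives
$$\Phi_{n+1}((n+1)q^2,\bar\tau)\le\Phi^-(\tau)+\mathbb Ee_{\sigma_\tau}(a_\tau)+O^*(m^{-1/2}).$$
Comparing with (9), we get $V_{n+1}((n+1)q^2)\le V_n(nq^2)+O^*(m^{-1/8})$. Summing over $n$ gives $V_m(mq^2)\le V_0(0)+O^*(m^{7/8})$.

**Upper bound.** We show that for every $Q$ there is a $q$ such that
$$V_{n+1}(Q+q^2)\ge V_n(Q)-O^*(m^{-1/8}). \tag{11}$$
Choose $\tau_0\in\mathcal T$ with $\Phi^-(\tau_0)\le\inf\Phi^-+1$, and write $w_0,\sigma_0,a_0$ for the corresponding objects. Define
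$$q(z)^2=\mathbb E\,e'_{\sigma_0(z)}(\langle w_0,z\rangle)^2 .$$
By (3) and the convexity of $\tau\mapsto e_\tau$, every $\tau\in\mathcal T$ satisfies
$$\mathbb E\big[e_\tau(a_0)-e_{\sigma_0}(a_0)+\tfrac12q^2(\tau-\sigma_0)\big]\ge0. \tag{12}$$

Now let $\tau$ attain $V_{n+1}(Q+q^2)$ to within $1/m$. By (10), Lemma 4.2 and the definition of $\mathcal T$, the functions $\Phi_{n+1}(Q+q^2,\cdot)$ and $\Phi^-$ differ by $O^*(1)$ on $\mathcal T$. Hence $\Phi^-(\tau)\le\inf\Phi^-+O^*(1)$.

The objective that defines $\Phi^-$ remains jointly convex in $(w,\tau)$ after $\|w\|^2/4$ is subtracted. Evaluating it at the midpoint of $(w_\tau,\tau)$ and $(w_0,\tau_0)$ gives
$$\inf\Phi^-\le\tfrac12\big(\Phi^-(\tau)+\Phi^-(\tau_0)\big)-\tfrac1{16}\mathbb E\|w_\tau-w_0\|^2 .$$
Thus $\mathbb E\|w_\tau-w_0\|^2=O^*(1)$. By (8), inequality (12) holds with $(a_\tau,\sigma_\tau)$ in place of $(a_0,\sigma_0)$, up to $O^*(m^{-1/2})$. Subtracting (9) from (10) proves (11).

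Start from $Q=0$ and apply (11) $m$ times. The final $Q$ takes values in $[0,m]$, so it has the form $mq^2$. ∎

It remains to solve the problem that involves no sample. Define
$$\mathcal R(u,h)=\tfrac{\gamma^2}2\big(\|u\|^2+\mathbb E\|h\|^2\big)+\mathbb E\psi(S_{u,h},Z),$$
$$\mathcal P_{q,\tau}(u,h)=\mathcal R(u,h)+\mathbb E\big[e_\tau(S_{u,h})+\tfrac12q^2\tau-q\,r_h\big].$$

**Lemma 5.2.** *For every $q$ and every $\tau\in\mathcal T$,*
$$\Big|\tfrac1m\Phi_m(mq^2,\tau)-\inf_{u,h}\mathcal P_{q,\tau}(u,h)\Big|\le2\varepsilon\sqrt B+O^*(m^{-1/2}).$$

*Proof.* By Lemma 4.2 we may set $g=0$, at a cost of $2\varepsilon\sqrt B$. The objective is then $F(w)-\langle G,w\rangle$, where $G=G_{mq^2}$ and $F=\frac12\|\cdot\|^2+m(M_\tau+\Psi)$ is deterministic.

Given $h$, let $(G,W)$ be centered and jointly Gaussian, with the same second moments as $(\sqrt m\,q(Z)Z,\ h(Z))$. Then $\langle W,z\rangle\sim N(0,s_h(z)^2)$ and $\mathbb E\langle G,W\rangle=m\,\mathbb E[q\,r_h]$. Therefore
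$$\mathbb E\big[F(u+W)-\langle G,u+W\rangle\big]+\tfrac m2\mathbb E[q^2\tau]=m\,\mathcal P_{q,\tau}(u,h). \tag{13}$$
The minimum of the objective is at most its value at $u+W$. This proves one direction.

For the other direction we show that the minimizer $w(G)=(\nabla F)^{-1}(G)$ is nearly affine. We have $\nabla^3F=m\,\mathbb E[c(Z)Z^{\otimes3}]$ with $c(Z)=O^*(1)$. By (7), at every point,
$$\|\nabla^3F\|_F^2\le O^*(m^2)\,\mathbb E|\langle Z,Z'\rangle|^3=O^*(\sqrt m).$$
The first derivative of $w(G)$ is $J$, and its second derivative is $-\nabla^3F[J\cdot,J\cdot,J\cdot]$. The covariance of $G$ is at most $BI$. Put $u=\mathbb Ew$ and $\bar J=\mathbb EJ$. Two applications of the Poincaré inequality give
$$\mathbb E\|w-u-\bar JG\|^2\le B\,\mathbb E\|J-\bar J\|_F^2=O^*(\sqrt m).$$
Since $\|\nabla^2F\|=O^*(1)$, the point $u+\bar JG$ is suboptimal by $O^*(\sqrt m)$ in expectation. Apply (13) with $h(z)=\sqrt m\,q(z)\bar Jz$, for which $W=\bar JG$. ∎

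Write $\mathcal P^\psi(u,h)=\mathcal P(u,h)+\mathbb E\psi(S_{u,h},Z)$.

**Theorem 5.3.** *For every admissible loss and every test function with $|\partial_a^2\psi|\le1/(2B)$,*
$$\mathbb E\,\big|\min(\hat F+\Psi)-\inf\mathcal P^\psi\big|\le CB^Cm^{-c}.$$

*Proof.* We first work with the smoothed loss, and show that
$$\inf\mathcal P^\psi\;\le\;\sup_q\inf_{\tau\in\mathcal T}\inf_{u,h}\mathcal P_{q,\tau}(u,h)\;\le\;\inf\mathcal P^\psi+11B\varepsilon. \tag{14}$$
Let $\mathcal P_q=\mathcal R+\mathbb E[\Lambda^\circ(\langle u,Z\rangle,s_h,q)-q\,r_h]$. Then $\mathcal P_{q,\tau}\ge\mathcal P_q$, and $\sup_q\mathcal P_q=\mathcal P^\psi$ by (5).

The functional $\mathcal R$ is convex. To see this, subtract $\mathbb ES_{u,h}^2/(4B)$ from its first term and add it to its second. The first term remains a nonnegative quadratic form, by (7). The second becomes the mean of a convex function of $S_{u,h}$. For each $z$, that mean is convex in $(\langle u,z\rangle,s_h(z))$ and nondecreasing in the seminorm $s_h(z)$.

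By Lemma 3.2, $\mathcal P_q$ is thus convex and continuous in $(u,h)$. It is concave in $q$, and upper semicontinuous in $L_2$ by Fatou's lemma, hence weakly upper semicontinuous. The functions $q$ form a weakly compact convex set. Sion's minimax theorem [22] allows us to exchange $\sup_q$ and $\inf_{u,h}$, which gives the left inequality in (14).

For the right inequality it suffices to consider pairs with $\mathcal P^\psi(u,h)\le\mathcal P^\psi(0,0)\le3$. Such pairs have $\mathbb ES_{u,h}^2\le8B$. Given $q$, choose $\tau(z)$ arbitrarily close to optimal in the definition of $\Lambda^\circ$, and truncate it at $\varepsilon^{-3}$. The truncation costs at most
$$\mathbb Ee_{\varepsilon^{-3}}(S_{u,h})\le\ell(1/\varepsilon)+\tfrac12\varepsilon^3\,\mathbb E(1/\varepsilon-S_{u,h})^2\le3\varepsilon+8B\varepsilon^3 .$$
This proves (14).

The quantity $m\min(\hat F+\Psi)$ equals $\phi(0)$ for the hybrid objective with $j=m$, $n=0$ and $Q=0$. By Lemma 4.2, its standard deviation is $O^*(\sqrt m)$, and its mean is within $2m\varepsilon\sqrt B$ of $V_0(0)$. Combine this with Theorem 5.1, Lemma 5.2 and (14). Undoing the smoothing moves each of the two optimal values by at most $\varepsilon$. The total error is at most
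$$CB\varepsilon+C(B/\varepsilon)^Cm^{-1/8}.$$
Take $\varepsilon=m^{-1/(8(C+1))}$. ∎

## 6 From the training objective to the test error

*Proof of Theorem 3.4.* Part (a) is Theorem 5.3 with $\psi=0$.

For (b), let $\psi$ be any test function, and put $\psi_*=\mathbb E\psi(S_*,Z)$. For $|\theta|\le1/(2B)$ define
$$\hat v(\theta)=\min(\hat F+\theta\Psi),\qquad v(\theta)=\inf\mathcal P^{\theta\psi},\qquad \Delta(\theta)=|\hat v(\theta)-v(\theta)|.$$
Theorem 5.3 gives $\mathbb E\Delta(\theta)\le CB^Cm^{-c}$.

Suppose that $\|u-u_*\|^2+\mathbb E\|h-h_*\|^2=x^2$. Then $\mathcal P(u,h)\ge v(0)+\gamma^2x^2/2$, and $\mathbb E(S_{u,h}-S_*)^2\le B\gamma^2x^2$. Minimizing over $x$ gives
$$v(\theta)\ge v(0)+\theta\psi_*-B\theta^2/2.$$
On the other hand, $\hat v(\theta)\le\hat v(0)+\theta\Psi(\hat w)$. Using both signs of $\theta$, we get for $\theta>0$
$$|\Psi(\hat w)-\psi_*|\le\frac{B\theta}2+\frac{\Delta(0)+\Delta(\theta)+\Delta(-\theta)}\theta .$$
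The choice $\theta=m^{-c/2}/(2B)$ proves (b).

For (c), let $\eta_1$ be the bound in (b), and put $\delta=\eta_1^{1/5}$. We may assume that $\delta\le1$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a universal $c_0>0$, the function $c_0\delta^3\chi((a-t)/\delta)$ is a test function. By (b) and Markov's inequality, with probability at least $1-\delta/c_0$,
$$\big|\mathbb E_Z\chi\big((\langle\hat w,Z\rangle-t)/\delta\big)-\mathbb E\chi\big((S_*-t)/\delta\big)\big|\le\delta.$$
This gives the upper inequality. Replacing $t$ by $t-\delta$ gives the lower one. Adjusting $c$ and $C$ completes the proof. ∎

## 7 Hard margins and large eigenvalues

The lower bound of [1] applies when the Gram matrix of the sample has a large smallest eigenvalue. In that case some margin-error minimizer fails. Because Theorem 3.4 is polynomial in $B$, it also describes the maximum-margin separator under the same condition.

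**Theorem 7.1 (Hard margin).** *Let $X$ be $\rho$-sub-Gaussian. Suppose that with probability at least $1-\delta$, the smallest eigenvalue of the Gram matrix is at least $m\gamma_0^2>0$. Let*
$$\gamma^2=\gamma_0^2\big/\big(1+2\rho\sqrt{\lambda_1\ln m}/\gamma_0\big).$$
*Then with probability at least $1-\delta-2/m$, the minimum-norm vector with all training scores at least $1$ equals the minimizer of (2) for the hinge loss. It therefore satisfies Theorem 3.4(c), with failure probability $\eta+\delta+2/m$.*

*Proof.* Work on the eigenvalue event. Let $w=\sum_j\beta_jZ_j$ be the hard-margin solution, with multipliers $\beta_j\ge0$. Let $w'=\sum_j\beta_j'Z_j$ be the solution without example $i$, so that $\beta_i'=0$. Then
$$m\gamma_0^2\beta_i^2\le\|w-w'\|^2=\sum_j(\beta_j-\beta_j')\langle w-w',Z_j\rangle\le\beta_i\big(1-\langle w',Z_i\rangle\big).$$
The last step uses complementary slackness, which makes each term with $j\ne i$ nonpositive.

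The vector $w'$ does not depend on $Z_i$, and on our event $\|w'\|\le1/\gamma_0$. By a union bound, outside an event of probability $2/m$ we have $|\langle w',Z_i\rangle|\le2\rho\sqrt{\lambda_1\ln m}/\gamma_0$ for every $i$. Then the numbers $\alpha_i=m\gamma^2\beta_i$ lie in $[0,1]$. They are dual variables certifying that $w$ minimizes (2). ∎

The adapted dimension charges one unit for an eigenvalue above $\gamma^2$, however large it is. The bound (4), in contrast, grows with $\lambda_1$. The next theorem removes this dependence when no separator is nearly perfect. It shows that the large eigenvalues can be capped before the program is solved. The proof is in the appendix.

**Theorem 7.2 (Arbitrary spectrum).** *There is a universal $c'>0$ with the following property. For $\rho,t\ge1$ and $0<\nu<1/2$ there are constants $K=K(\rho,\nu)$ and $K'=K'(\rho,\nu,t)$ for which (a) and (b) below hold. Suppose that $X$ is $\rho$-regular, that $m\ge Kk_{t\gamma}$, and that*
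$$\mathbb E(-\langle w,Z\rangle)_+\ge\nu\|w\|_\Sigma\quad\text{for all }w.$$
*Let $\kappa=m^{-c'}$, and let $S_\kappa$ be the predicted score for the features $(I+\kappa\Sigma/\gamma^2)^{-1/2}X$ with the labels $Y$.*

*(a) For the logistic loss and every test function, $\mathbb E|\Psi(\hat w)-\mathbb E\psi(S_\kappa,Z)|\le K'\sqrt\kappa$.*

*(b) For the hinge loss, suppose also that $\langle w,Z\rangle$ has density at most $\rho$ whenever $\|w\|_\Sigma=1$. Then the same bound holds for the expectation restricted to the event that at least $\nu m$ of the dual variables $\alpha_i\in[0,1]$ lie in $[\nu,1-\nu]$.*

For regular $X$, the condition on the labels holds for some $\nu>0$ whenever both labels have conditional probability bounded away from zero.

The hinge loss does need an extra condition. Let $X$ be uniform on $[-m\gamma,m\gamma]$, with independent uniform labels. With probability tending to one, $|\hat w|\ge1/(m\gamma)$, and the sign of $\hat w$ is a fair coin. No deterministic prediction of $\Psi(\hat w)$ is then possible for all $\psi$.

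## 8 Summary and consequences

Theorem 3.4 determines the expected error of the large-margin rule on a specific distribution:
$$\mathbb P[S_*\le-\eta]-2\eta\;\le\;\mathbb E\,\mathbb P_Z[\langle\hat w,Z\rangle\le0]\;\le\;\mathbb P[S_*\le\eta]+2\eta .$$
The two sides differ only by $4\eta$ and by the mass that $S_*$ places within $\eta$ of zero. Up to this slack, one convex program decides whether $m$ examples suffice for a target error. No constant or logarithmic factor in $m$ is lost.

**Gaussian scores without Gaussian data.** The test function in Theorem 3.4(b) may be chosen separately for each $z$. So for most test points $z$, the law of $\langle\hat w,z\rangle$ over the draw of the sample is close to $N(\langle u_*,z\rangle,s_{h_*}(z)^2)$. This holds even when the projections of $X$ are far from Gaussian. For smooth losses, (6) shows which information beyond the covariance is relevant: the weighted covariances $A$ and $\Omega$, and the joint law of one linear form and two quadratic forms in $Z$.

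**Second moments are not enough.** Let $\gamma=1$ and $Y=1$, and let $X$ be $\sqrt m$ times a uniformly chosen standard basis vector of $\mathbb R^m$. Then $\Sigma=I$ and $\|X\|^2=m$, but $B=\sqrt m$. The SVM gives score $1$ to the points it has seen and score $0$ to the others. The score at a fixed point is thus a nondegenerate Bernoulli variable. The Gaussian description holds when $B$ is at most a small power of $m$, and it can fail at $B=\sqrt m$.

We leave open the optimal exponent in (1), a relative-error version for very small errors, and the corresponding formula for non-convex rules such as margin-error minimization.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

Write $\|U\|_2=(\mathbb EU^2)^{1/2}$. Since $q\|U\|_2=\inf_{\tau>0}\{\|U\|_2^2/(2\tau)+q^2\tau/2\}$, we have
$$\Lambda^\circ(a,s,q)=\inf_U\{\mathbb E\ell(a+s\xi+U)+q\|U\|_2\}.$$
This is an infimum of affine functions of $q$, so it is concave and upper semicontinuous in $q$. It is convex in $(a,s)$, as a partial infimum of a jointly convex function. It is even in $s$, and hence nondecreasing for $s\ge0$.

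On $r\ge0$, the function $r\mapsto\Lambda(a,s,r)$ is convex and nonincreasing. Rescaling $U$ shows that it is 1-Lipschitz. Its extension to $r<0$ is therefore convex on $\mathbb R$, with slopes in $[-1,0]$. For $q\in[0,1]$ we have $\Lambda^\circ(a,s,q)=\inf_r\{\Lambda(a,s,r)+qr\}$, and (5) follows by biconjugation.

By (5), $\Lambda$ is jointly convex, nondecreasing in $s\ge0$, and 1-Lipschitz in each argument. The map $h\mapsto s_h(z)$ is a seminorm, and $h\mapsto r_h(z)$ is linear. The loss term of $\mathcal P$ is thus convex and continuous, which proves the last claim. ∎

### A.2 Proof of Lemma 3.3

Consider the compact convex set given by
$$\|u\|\le\mathbb E\|Z\|/\gamma^2,\qquad \gamma^2I\preceq A\preceq\gamma^2I+\|\ell''\|_\infty\Sigma,\qquad 0\preceq\Omega\preceq\Sigma .$$
Equations (6) define a continuous map of this set into itself. Brouwer's theorem gives a solution.

Take any solution. Put $b=e'_{\tau(Z)}(S)$, and define
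$$q(z)^2=\mathbb E[b^2\mid Z=z],\qquad p(z)=\mathbb E[e''_{\tau(Z)}(S)\mid Z=z],\qquad h(z)=q(z)A^{-1}z/\sqrt m.$$
Then $S=S_{u,h}$ and $r_h=q\tau$.

Condition on $Z=z$, and write $(a,s,r)=(\langle u,z\rangle,s_h(z),r_h(z))$. By (3), $b=\ell'(S-\tau b)$. Integration by parts gives $\mathbb E[b\xi]=sp$. By convexity of $\ell$, every $U'$ with $\|U'\|_2\le r'$ satisfies
$$\mathbb E\ell(a'+s'\xi+U')\ge\mathbb E\ell(S-\tau b)+(a'-a)\,\mathbb Eb+(s'-s)sp-q(r'-r).$$
The choice $U=-\tau b$ is feasible at $(a,s,r)$. So $(\mathbb Eb,\,sp,\,-q)$ is a subgradient of $\Lambda$ at that point. The subgradient inequality extends to $r'<0$ because $q\le1$.

By Cauchy–Schwarz, $s_h(z)\big(s_{h'}(z)-s_h(z)\big)\ge\mathbb E\big[\langle h(Z'),z\rangle\langle h'(Z')-h(Z'),z\rangle\big]$. Averaging over $z$ gives
$$\mathcal P(u',h')-\mathcal P(u,h)\ge\big\langle\gamma^2u+\mathbb E[bZ],\,u'-u\big\rangle+\mathbb E\big\langle Ah-qZ/\sqrt m,\ h'-h\big\rangle=0 .$$
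Hence $(u,h)$ is the minimizer. ∎

### A.3 Proof of Lemma 4.2

We have $L\ge-m$, and $0\le e_\tau(a)\le\ell(a)\le2+|a|$. Comparing the objective at $w(x)$ and at $x$ gives
$$\tfrac14\|w(x)-x\|^2\le L(x)+m+\|G_Q\|^2 .$$
The right side has expectation $O^*(m)$. By (7), $\mathbb E\langle w(x),Z\rangle^2=O^*(1)$.

Let $\phi^{(i)}$ and $w^{(i)}$ be the minimum and the minimizer without example $i$. Then $0\le\phi-\phi^{(i)}\le\ell(\langle w^{(i)},Z_i\rangle)$. The gradient of $\phi$ with respect to $G_Q$ is $-w(x)$, and the covariance of $G_Q$ is at most $m\Sigma$. The Efron–Stein and Poincaré inequalities give
$$\mathbb E\operatorname{Var}(\phi(x)\mid x)\le\sum_i\mathbb E\,\ell(\langle w^{(i)},Z_i\rangle)^2+m\,\mathbb E\langle w(x),Z\rangle^2=O^*(m).$$
Here we applied the first claim to $w^{(i)}$, which is independent of $Z_i$.

For the last claim, substitute $w=\varepsilon g+v$. The objective becomes
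$$\tfrac12\|v\|^2+L(v+\varepsilon g)-\langle G_Q,v\rangle-\varepsilon\langle G_Q,g\rangle.$$
The last term does not depend on $v$ and has mean zero. Moreover,
$$\mathbb E\sup_v|L(v+\varepsilon g)-L(v)|\le2m\varepsilon\,\mathbb E|\langle g,Z\rangle|\le2m\varepsilon\sqrt B.\qquad ∎$$

### A.4 Proof of Lemma 4.3

Regard $J$ as a random element of the space of symmetric matrices, with the Frobenius inner product. Let $\mathcal C$ be its covariance operator. We bound the trace and the norm of $\mathcal C$.

**The trace.** Let $T=\sum_iZ_iZ_i^\top$. We have $J-I=-J\nabla^2L$, and $\pm\nabla^2L\preceq O^*(1)(T+m\Sigma)$. Whenever $\pm N\preceq N'$, the inequality $\operatorname{tr}((N'-N)(N'+N))\ge0$ gives $\|N\|_F\le\|N'\|_F$. By (7), both $\mathbb E\|T\|_F^2$ and $\|m\Sigma\|_F^2$ are $O^*(m)$. Hence
$$\operatorname{tr}\mathcal C\le\mathbb E\|J-I\|_F^2=O^*(m).$$

**The norm.** Fix a symmetric $N$ with $\|N\|_F\le1$. Let $\omega$ denote the examples together with $G_Q$. We bound the variance of $\operatorname{tr}(NJ)$ first over $g$, and then over $\omega$.

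Fix $\omega$, and let $f(g)=N(w-\mathbb E_gw)/\varepsilon$. Its Jacobian is $\nabla f=NJ$, so $\operatorname{div}f=\operatorname{tr}(NJ)$ and $\|\nabla f\|_F\le2$. The Poincaré inequality gives $\mathbb E_g\|f\|^2\le4$. For a Lipschitz vector field, the second-order Stein identity [23] states that
$$\mathbb E_g\big(\langle g,f\rangle-\operatorname{div}f\big)^2=\mathbb E_g\|f\|^2+\mathbb E_g\operatorname{tr}\big((\nabla f)^2\big).$$
In our case this is at most $8$. The Poincaré inequality also gives
$$\operatorname{Var}_g\langle g,f\rangle\le\mathbb E_g\|f+JNg\|^2\le16.$$
It follows that $\operatorname{Var}_g\operatorname{tr}(NJ)\le48$.

Next, the function $\phi$ of Lemma 4.2 has Hessian $I-J$, whose operator norm is at most $1$. Let $\Theta(t)=\mathbb E_g\phi(\varepsilon(I+tN)g)$, which is a function of $\omega$. Then
$$\Theta'(0)=\varepsilon^2\big(\operatorname{tr}N-\mathbb E_g\operatorname{tr}(NJ)\big),\qquad|\Theta''(t)|\le1 .$$
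For $0\le t\le\sqrt m$, the vector $x=\varepsilon(I+tN)g$ satisfies $\mathbb E\langle x,Z\rangle^2\le2B+2t^2B/m\le4B$. Lemma 4.2 therefore gives $\operatorname{Var}\Theta(t)=O^*(m)$.

The number $\Theta'(0)$ is within $t/2$ of $(\Theta(t)-\Theta(0))/t$. Its standard deviation is thus at most $O^*(\sqrt m)/t+t/2$. Taking $t=m^{1/4}$ gives $\operatorname{Var}_\omega\mathbb E_g\operatorname{tr}(NJ)=O^*(\sqrt m)$. Together with the bound over $g$, this shows that $\|\mathcal C\|=O^*(\sqrt m)$.

**Conclusion.** Let $\mathcal M$ be the second-moment operator of $ZZ^\top$ on the same space. Its squared Hilbert–Schmidt norm is $\mathbb E\langle Z,Z'\rangle^4\le B^4/m^2$. Since $Z$ is independent of $J$,
$$\mathbb E\big(Z^\top JZ-\sigma(Z)\big)^2=\operatorname{tr}(\mathcal C\mathcal M)\le\big(\|\mathcal C\|\operatorname{tr}\mathcal C\big)^{1/2}\,\frac{B^2}m=O^*(m^{-1/4}).\qquad ∎$$

### A.5 Proof of Theorem 7.2

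We use the original scaling. Implied constants may depend on $\rho,\nu,t$. Define
$$|w|^2=\|w\|_\Sigma^2+t^2\gamma^2\|w\|^2,\qquad \tilde Z=(\Sigma+t^2\gamma^2I)^{-1/2}Z .$$
Then $k:=\mathbb E\|\tilde Z\|^2\le2k_{t\gamma}\le2m/K$.

**The capped problem.** Let $w_\kappa$ minimize $\hat F(w)+\frac\kappa2\|w\|_\Sigma^2$. After a linear change of variables, this is the large-margin rule for the capped features. These features are $\rho$-regular. Their second-moment matrix has norm at most $\gamma^2/\kappa$ and trace at most $t^2\gamma^2k/\kappa$. Their moment parameter is therefore $O(1/\kappa)$. For a small enough universal $c'\le 1$, Theorem 3.4 gives
$$\mathbb E|\Psi(w_\kappa)-\mathbb E\psi(S_\kappa,Z)|=O(\sqrt\kappa).$$
It remains to show that $v=w_\kappa-\hat w$ satisfies $\|v\|_\Sigma=O(\sqrt\kappa)$, outside an event of probability $O(m^{-1/2})$. In case (b) we work on the event in the statement. We may assume that $m$ is large.

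**A uniform estimate.** Put $b=\nu/(6\rho)$ and $\beta=\min\{b\nu/4,\ 1/(24\rho^4)\}$. Let $\varphi$ be one of the functions $(-a)_+$, $|a|$, $\min(|a|,1)$ and $\min(|a|,b)$. Define
$$\Delta_\varphi=\sup_{|w|\le1}\Big|\frac1m\sum_i\varphi(\langle w,Z_i\rangle)-\mathbb E\varphi(\langle w,Z\rangle)\Big| .$$
Symmetrization and contraction give $\mathbb E\Delta_\varphi\le4\sqrt{k/m}$, which is at most $\beta/2$ for large $K$. The one-sided Efron–Stein inequality, evaluated at the maximizing $w$, gives
$$\operatorname{Var}\Delta_\varphi\le\frac2{m^2}\Big(\mathbb E\Big\|\sum_i\tilde Z_i\tilde Z_i^\top\Big\|+m\Big)=O(m^{-1/2}).$$
The last step uses $\mathbb E\|\sum_i\tilde Z_i\tilde Z_i^\top\|_F^2\le m\rho^4k^2+m^2k$. So with probability $1-O(m^{-1/2})$, all four quantities $\Delta_\varphi$ are at most $\beta$. Assume this from now on.

**A bound on $\hat w$.** We have $\hat F(\hat w)\le1$ and $\ell(a)\ge(-a)_+$. Hence $\gamma\|\hat w\|\le\sqrt2$ and $\nu\|\hat w\|_\Sigma\le1+\beta|\hat w|$. Since $\beta\le\nu/2$, it follows that $|\hat w|\le R:=2/\nu+3t$.

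Let $D_i\ge0$ be the Bregman divergence of $\ell$ from $\langle\hat w,Z_i\rangle$ to $\langle w_\kappa,Z_i\rangle$, taken with the subgradients that certify the optimality of $\hat w$. Then
$$\frac{\gamma^2}2\|v\|^2+\frac1m\sum_iD_i=\hat F(w_\kappa)-\hat F(\hat w)\le\frac{\kappa R^2}2. \tag{15}$$
If $\|v\|_\Sigma\le t\gamma\|v\|$, we are done. Otherwise let $V=\langle v,Z\rangle/|v|$ and $V_i=\langle v,Z_i\rangle/|v|$, and note that $\mathbb E_ZV^2\ge1/2$.

**Curvature.** We claim that there are a set $I$ of indices and a constant $c_1=c_1(\rho,\nu,t)>0$ such that
$$\frac1m\sum_{i\in I}\min(|V_i|,1)\ge\beta,\qquad D_i\ge c_1\min(\langle v,Z_i\rangle^2,1)\ \text{ for }i\in I. \tag{16}$$

*Logistic loss.* Let $I=\{i:|\langle\hat w,Z_i\rangle|\le2R/\beta\}$. The average of $|\langle\hat w,Z_i\rangle|$ is at most $2R$, so $I$ omits at most $\beta m$ indices. The Paley–Zygmund inequality gives $\mathbb E_Z\min(|V|,1)\ge1/(8\rho^4)\ge3\beta$. With the uniform estimate, this proves the first part of (16). The second part holds because $\ell$ is convex and $\ell''$ is bounded away from zero on bounded intervals.

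*Hinge loss.* Let $I=\{i:\nu\le\alpha_i\le1-\nu\}$. These examples have score exactly $1$, so $D_i\ge\nu|\langle v,Z_i\rangle|$. The density bound gives $\mathbb E_Z\min(|V|,b)\ge b(1-3\rho b)$. Since $|I|\ge\nu m$,
$$\frac1m\sum_{i\in I}\min(|V_i|,b)\ge b(1-3\rho b)-\beta-b(1-\nu)=\frac{b\nu}2-\beta\ge\beta .$$
This proves (16) in both cases.

Finally, $\min(|\langle v,Z_i\rangle|,1)\ge\min(|v|,1)\min(|V_i|,1)$. By (16) and Cauchy–Schwarz,
$$\frac1m\sum_iD_i\ge c_1\beta^2\min(|v|,1)^2.$$
Together with (15), this gives $\|v\|_\Sigma\le|v|=O(\sqrt\kappa)$. ∎
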